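\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OK}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\gcert}{\gamma_{\mathrm{cert}}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Tight Limits on Fast Rates and Certificates\\ for Non-Convex Optimization with Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
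\noindent
A periodic function with $r$ bounded derivatives in $d$ variables can be minimized to accuracy $\eps$ in time about $\eps^{-d/r}$. Tensor-product kernels and nearly additive models reduce the number of observations needed to about $\eps^{-1/r}$. We show that they give asymptotically no reduction in running time: under the strong exponential time hypothesis, the optimal exponent is $(1+o(1))\,d/r$ as $d$ and $r$ grow. The lower bound holds already for a sum of univariate functions plus a trigonometric polynomial of bounded degree. It therefore applies to every periodic kernel with positive spectrum and smoothness $r$ along the coordinate axes. Under the nondeterministic form of the hypothesis, it also holds for checking an a posteriori certificate of any format. The proof combines Chinese remaindering with number fields of small discriminant.
\end{abstract}

\section{Introduction}

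A method for global optimization has two jobs. It should reach a prescribed accuracy within a time that is known \emph{a priori}, and it should support its answer by a certificate that can be checked \emph{a posteriori}. We study the cost of both for the problem
\begin{equation}\label{eq:problem}
c_*(f)=\min_{x\in[0,1]^d} f(x),
\end{equation}
where $f$ is $1$-periodic and need not be convex.

If $f$ has $r$ bounded derivatives, then of the order of $\eps^{-d/r}$ observations are necessary and sufficient for accuracy $\eps$ \citep{novak}. Kernel sums of squares turn smoothness into speed. For functions with non-degenerate minimizers, \citet{rudi} approach this rate by semidefinite programming, and \citet{wbr} add certificates by working with Fourier coefficients; see also \citet{bachrudi} and \citet{beugnot}. The analysis of \citet{wbr} is built on general kernel spaces $H_\rho$, and is then specialized to ordinary smoothness.

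Other kernels promise much more. For functions of dominating mixed smoothness, which correspond to tensor-product kernels, about $\eps^{-1/r}$ observations suffice in every fixed dimension \citep{dtu}. Additive models are popular in Bayesian optimization for the same reason \citep{kandasamy}. If the running time could follow the number of observations, the dimension would disappear from the exponent without the requirement that $r$ be comparable to $d$. So, given a kernel, what is the optimal \emph{computational} exponent for \eqref{eq:problem}?

Existing lower bounds do not answer this question. Oracle bounds stop at $\eps^{-1/r}$ for these classes. The sharp degree bounds announced by \citet{blomenhofer} concern particular hierarchies of relaxations. Reductions from $d$-SUM \citep{pw} or from clique detection, as for the computation of discrepancy \citep{giannopoulos}, can show that an exponent grows with $d$. However, meet-in-the-middle search and fast matrix multiplication beat exhaustive search on those problems by a constant factor in the exponent, and the reductions inherit that loss.

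\paragraph{Our Contribution.}
We determine the exponent up to a factor that tends to one. Assume the strong exponential time hypothesis (SETH). For every $\eta>0$ we obtain an integer $q$ such that, for all $d$ and all $r\ge q$, the exponent $\gopt$ of the optimal running time $\eps^{-\gopt}$ satisfies
\begin{equation}\label{eq:headline}
\frac{(1-\eta)d-q}{r}\;\le\;\gopt\;\le\;\frac dr .
\end{equation}
This holds for \emph{every} class of functions of smoothness $r$ that contains those of the form
\begin{equation}\label{eq:additive}
f(x)=g_1(x_1)+\dots+g_d(x_d)+P(x),
\end{equation}
where $P$ is a trigonometric polynomial of degree at most $q$ (Theorem~\ref{thm:main}). These functions are described by $O(\eps^{-1/r})$ numbers, yet they are almost as hard to minimize as arbitrary functions of the same smoothness. When the smoothness $r_i$ depends on the coordinate, $d/r$ is replaced by $\sum_i1/r_i$. For kernel spaces, the lower bound depends only on the decay of the spectrum along the coordinate axes (Corollary~\ref{cor:kernels}).

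Under the nondeterministic hypothesis NSETH, the same bounds hold for the time needed to \emph{verify} a certificate, however long it took to find. The upper bound in \eqref{eq:headline} uses standard tools; the lower bounds are the new part. They are conditional, and they are sharp only for large $d$ and $r$. Section~\ref{sec:discussion} discusses these restrictions.

\section{Measuring the Cost of Optimization and Certification}\label{sec:setting}

Throughout, the dimension and the function class are fixed, and $\eps$ is a power of two that tends to zero. Logarithms are in base two. We write $\hat f_k$, $k\in\Z^d$, for the Fourier coefficients of $f$, and $|k|=\sum_i|k_i|$.

\paragraph{The model.}
An algorithm may ask for values of $f$ at dyadic points and for Fourier coefficients of $f$. Questions and answers have $\mathrm{polylog}(1/\eps)$ bits, and the algorithm must work for any answers that have the requested precision. Running time includes all computation. Our hard instances are explicit lists of rational Fourier coefficients, so the choice of oracle matters little.

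\begin{definition}[Exponents]
Let $\F$ be a class of continuous periodic functions.
\begin{enumerate}
\item $\gopt(\F)$ is the infimum of all $\gamma\ge0$ such that some randomized algorithm runs in time $O(\eps^{-\gamma})$ and, for each $f\in\F$, returns $c_*(f)$ within $\eps$ with probability at least $2/3$.
\item A \emph{verifier} is a deterministic algorithm that receives $\eps$, a rational $c$ with $O(\log(1/\eps))$ bits, access to $f\in\F$, and a string called the certificate. It rejects every string if $c_*(f)<c$, and accepts some string if $c_*(f)\ge c+\eps$. We let $\gcert(\F)$ be the infimum of all $\gamma\ge0$ such that some verifier runs in time $O(\eps^{-\gamma})$.
\end{enumerate}
\end{definition}

Write $\F\preceq\F'$ if $\F\subseteq2^j\F'$ for some integer $j$. Both exponents are monotone for this relation.

\paragraph{A large class and a small class.}
Let $r=(r_1,\dots,r_d)$ be positive rational numbers; a scalar $r$ stands for $(r,\dots,r)$. Put
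\[
r_0=\min_i r_i,\qquad \Lambda=\sum_{i=1}^d\frac1{r_i},\qquad w(k)=\max\{1,|k_1|^{r_1},\dots,|k_d|^{r_d}\}.
\]

\begin{definition}[Function classes]
The class $\B^r$ consists of the continuous periodic $f$ with $\|f\|_\infty\le1$ that, for every $t\ge1$, are uniformly within $1/t$ of a trigonometric polynomial with frequencies in $\{w(k)\le t\}$.

The class $\A^r_q$ consists of the real trigonometric polynomials $f$ with $\sum_k w(k)|\hat f_k|\le1$ whose frequencies all lie on a coordinate axis or satisfy $|k|\le q$.
\end{definition}

The elements of $\A^r_q$ have the form \eqref{eq:additive}, and truncating their Fourier series shows that $\A^r_q\subseteq\B^r$. For integer $r$, Jackson's theorem puts the unit ball of periodic $C^r$ functions inside a multiple of $\B^r$.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $d$ and $r$, we have $\gopt(\B^r)\le\Lambda$ and $\gcert(\B^r)\le\Lambda$.
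\end{theorem}

The algorithm minimizes a local polynomial approximation on every cell of a grid. We give the details in Appendix~\ref{app:upper}.

\paragraph{The hypotheses.}
An $\ell$-CNF is a conjunction of clauses with at most $\ell$ literals each. We use SETH \citep{ip} in its usual randomized form: for every $\eta>0$ there is an $\ell$ such that no bounded-error algorithm decides satisfiability of $\ell$-CNFs with $\nu$ variables in time $O(2^{(1-\eta)\nu})$. NSETH \citep{carmosino} makes the same assertion for nondeterministic algorithms that accept exactly the \emph{unsatisfiable} $\ell$-CNFs.

Call a formula \emph{$\Delta$-sparse} if it has no empty clause and each variable occurs in at most $\Delta$ clauses.

\begin{lemma}[Sparsification; \citealp{ipz}]\label{lem:sparse}
For every $\ell$ and $\theta>0$ there is a $\Delta$ with the following property. From an $\ell$-CNF with $\nu$ variables one can compute deterministically, in time $2^{\theta\nu}\mathrm{poly}(\nu)$, at most $2^{\theta\nu}$ $\Delta$-sparse $\ell$-CNFs with $\nu$ variables, such that the input is satisfiable if and only if one of them is.
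\end{lemma}

The lemma is often stated with $O(\nu)$ clauses in place of bounded occurrence. Our form follows by applying that statement with $\theta/2$ and branching on the $\lfloor\theta\nu/2\rfloor$ most frequent variables.

\section{Encoding Satisfiability with Few Integers}\label{sec:encoding}

We will split the variables of a formula into $d$ blocks of at most $n$ bits, and represent each block by one coordinate. A smooth univariate function can confine a coordinate to $2^n$ prescribed positions, with a penalty of about $2^{-rn}$. All communication between the blocks must then pass through a polynomial of bounded degree. This polynomial has to test a number of clauses proportional to $dn$, and it may read only $O(n)$ bits of each coordinate. If it needed more, the required precision would eventually dominate $2^{-rn}$.

\subsection{Packing Many Bits into One Integer}

Chinese remaindering lets one integer multiplication perform $m$ multiplications of bits. But the product of $m$ distinct primes has at least of the order of $m\log m$ bits, which is too many. The logarithm disappears in a number field that has $m$ distinct prime ideals of norm two and a small discriminant.

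\begin{theorem}[Class field towers; \citealp{gs,schoof,tv}]\label{thm:tower}
There is an absolute constant $\delta\ge1$ such that, for every power of two $m\ge2$, some number field of degree $m$ has discriminant at most $\delta^m$ in absolute value, and the prime $2$ splits completely in it.
\end{theorem}

Appendix~\ref{app:tower} recalls how this follows from the Golod--Shafarevich criterion.

Consider an array $U=(u_{a,j})_{a\le M,\,j\le\ell}$ of vectors in $\{0,1\}^m$, and a map $\varphi$ from $\{0,1\}^m$ to the integers. With $\circ$ denoting the entrywise product, define
\[
V(U)=\sum_{a=1}^M u_{a,1}\circ\dots\circ u_{a,\ell}\in\Z^m,
\qquad
\Phi(U)=\sum_{a=1}^M\prod_{j=1}^\ell\varphi(u_{a,j})\in\Z .
\]

\begin{lemma}[Packing]\label{lem:packing}
There is an absolute integer constant $C_0\ge2$ with the following property. Let $\ell\ge2$, let $m,M\ge2$ be powers of two, and put $b=C_0\ell m\log M$. There is a map $\varphi:\{0,1\}^m\to\{0,\dots,2^b-1\}$ such that $\Phi(U)=\Phi(U')$ implies $V(U)=V(U')$.
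\end{lemma}

\begin{proof}
Let $K$ be a field from Theorem~\ref{thm:tower} and $\OK$ its ring of integers. Let $\sigma$ range over the $m$ complex embeddings of $K$. The norm $\|\alpha\|^2=\sum_\sigma|\sigma\alpha|^2$ makes $\OK$ a lattice in a Euclidean space of dimension $m$.

We first bound its covering radius, following \citet{bayer}. The dual lattice is the complex conjugate of the inverse different. A nonzero element $\beta$ of the inverse different satisfies $\prod_\sigma|\sigma\beta|\ge\delta^{-m}$, so $\|\beta\|\ge\sqrt m/\delta$ by the inequality of arithmetic and geometric means. The transference theorem of \citet{banaszczyk} states that the covering radius of a lattice of rank $m$, multiplied by the length of the shortest nonzero dual vector, is at most $m/2$. Hence $\OK$ has covering radius at most $\delta\sqrt m/2$.

Since $2$ splits completely and $2M$ is a power of two, there is a ring isomorphism $\OK/2M\OK\cong(\Z/2M\Z)^m$. For each $u\in\{0,1\}^m$, choose a shortest $\alpha_u\in\OK$ in the class corresponding to $u$. The bound on the covering radius, applied to $2M\OK$, gives
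\begin{equation}\label{eq:short}
\frac1m\sum_\sigma|\sigma\alpha_u|\le\frac{\|\alpha_u\|}{\sqrt m}\le M\delta .
\end{equation}
Fix one prime ideal $\mathfrak p$ above $2$. Then $\OK/\mathfrak p^b\cong\Z/2^b\Z$, and we let $\varphi(u)$ be the image of $\alpha_u$, represented in $\{0,\dots,2^b-1\}$.

Put $S(U)=\sum_a\prod_j\alpha_{u_{a,j}}$, and suppose that $\Phi(U)=\Phi(U')$. Then $\beta=S(U)-S(U')$ lies in $\mathfrak p^b$, so the integer $\prod_\sigma|\sigma\beta|$ is divisible by $2^b$. On the other hand, $\beta$ is a signed sum of $2M$ products of $\ell$ elements $\alpha_u$. The function $x\mapsto x^{1/\ell}$ is subadditive, and the $\ell$-th root of a product of $\ell$ non-negative numbers is at most their average. Thus \eqref{eq:short} gives $\frac1m\sum_\sigma|\sigma\beta|^{1/\ell}\le2M^2\delta$. Using the inequality of the means once more,
\[
\prod_\sigma|\sigma\beta|\le(2M^2\delta)^{\ell m}<2^b ,
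\]
provided that $C_0>3+\log\delta$. Therefore $\beta=0$. Reducing modulo $2M$ gives $V(U)\equiv V(U')\pmod{2M}$. All entries of these two vectors lie in $[0,M]$, so they are equal.
\end{proof}

Number fields serve only to prove that $\varphi$ exists. We will use the lemma with $m$ so small that exhaustive search finds such a map.

\subsection{The Resulting Polynomial Equation}

For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. Terms $o(\nu)$, and the meaning of ``large $\nu$'', may depend on all fixed parameters. It is essential that the constant $B$ below does not depend on $d$.

\begin{theorem}\label{thm:discrete}
For all $\ell\ge2$, $\Delta\ge1$ and $\theta>0$ there is a constant $B$ such that the following holds for every fixed $d$ and large $\nu$. Let $\Psi$ be a $\Delta$-sparse $\ell$-CNF whose $\nu$ variables are split into blocks of sizes $n_1,\dots,n_d$, with $n=\max_in_i\le\nu/B$. In deterministic time $2^{\theta\nu+n+o(\nu)}$ one can compute
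\begin{enumerate}
\item an integer $W\le2^{Bn}$ and sets $A_i\subseteq\{0,\dots,W-1\}$, where $A_i$ has $2^{n_i}$ elements at mutual distance at least $2^{-n_i-1}W$;
\item a list of at most $2^{\theta\nu}$ polynomials $E\in\Z[z_1,\dots,z_d]$ of degree at most $2\ell$, non-negative on $\R^d$, with $\|E(W\,\cdot)\|_1\le W^{2\ell+3}$,
\end{enumerate}
such that $\Psi$ is satisfiable if and only if some $E$ in the list has a zero in $A_1\times\dots\times A_d$.
\end{theorem}

\begin{proof}
Put $C_1=8C_0\ell^3\Delta$. Choose a power of two $M\ge2$ with
\begin{equation}\label{eq:M}
2(\ell+1)C_1\frac{\log M}{M}\le\theta ,
\end{equation}
and let $B=\max\{M,C_1\log M\}$. Note that $n\ge\nu/d$ tends to infinity with $\nu$.

\paragraph{Step 1. Finding the packing map.}
Let $m$ be the largest power of two not exceeding $\frac12\log\nu$, and let $b$ be as in Lemma~\ref{lem:packing}. There are $2^{b2^m}=2^{o(\nu)}$ candidates for $\varphi$, and $2^{M\ell m}=\mathrm{poly}(\nu)$ arrays $U$. So in time $2^{o(\nu)}$ we find a map with the property in the lemma, together with the set $Z=\{\Phi(U):V(U)=0\}$. With $H=M2^{\ell b}$, every array satisfies
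\begin{equation}\label{eq:Z}
0\le\Phi(U)<H,\qquad\text{and}\qquad \Phi(U)\in Z\iff V(U)=0 .
\end{equation}

\paragraph{Step 2. Arranging the clauses.}
The \emph{type} of a clause is the set of blocks that contain its variables. Cut the clauses of each type into ordered \emph{bundles} of $m$ clauses, allowing one shorter bundle per type. Write $I_\beta$ for the type of a bundle $\beta$. For large $\nu$ there are at most $\Delta\nu/m+2^d\le2\Delta\nu/m$ bundles, and each block belongs to the types of at most $\Delta n/m+2^d\le2\Delta n/m$ of them.

Color the bundles greedily so that bundles of the same color have disjoint types. Since $|I_\beta|\le\ell$, this uses at most $2\ell\Delta n/m$ colors. Then split the color classes so that each has at most $\lceil\nu/n\rceil$ bundles. This needs at most $2\Delta n/m$ more colors, so there are at most $3\ell\Delta n/m$ in all. Finally, divide each color class into
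\[
s=\Big\lceil\frac{\nu}{nM}\Big\rceil\le\frac{2\nu}{nM}
\]
possibly empty \emph{groups} of at most $M$ bundles. The inequality holds because $\nu/n\ge M$.

Label the colors by distinct primes $p\in(H,2H]$. We have $\nu^2\le H\le\mathrm{poly}(\nu)$, so by Chebyshev's estimates there are enough such primes, and they can be found in polynomial time. Let $Q$ be the product of the labels and put $W=2^{n+1}Q$. Since $\log(2H)\le2\ell b$,
\begin{equation}\label{eq:W}
\log W\le n+1+\frac{3\ell\Delta n}{m}\cdot2\ell b\le C_1n\log M\le Bn .
\end{equation}

\paragraph{Step 3. Encoding the assignments.}
Identify an assignment to block $i$ with an integer $a\in[0,2^{n_i})$. For $i\in I_\beta$, define $u_{\beta,i}(a)\in\{0,1\}^m$ as follows. Its $t$-th entry is $1$ exactly when $\beta$ has a $t$-th clause and $a$ makes none of that clause's literals in block $i$ true. For a full assignment $(a_1,\dots,a_d)$, the entrywise product of the vectors $u_{\beta,i}(a_i)$, $i\in I_\beta$, marks the violated clauses of $\beta$.

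For each color $p$, at most one bundle $\beta$ of that color has $i\in I_\beta$. By Chinese remaindering we can therefore compute $z_i^0(a)\in[0,Q)$ such that
\[
z_i^0(a)\equiv\varphi(u_{\beta,i}(a))\pmod p\qquad\text{whenever $\beta$ has color $p$ and $i\in I_\beta$.}
\]
Put $z_i(a)=z_i^0(a)+2^{n-n_i+1}Qa$, and let $A_i$ be the set of these integers. They satisfy the same congruences and lie in $[0,W)$. Their mutual distances are at least $2^{n-n_i}Q=2^{-n_i-1}W$.

\paragraph{Step 4. Building the equations.}
For the $j$-th group $\Gamma$ of color $p$, define
\[
G_{p,j}(z)=\sum_{\beta\in\Gamma}\varphi(\mathbf 1)^{\ell-|I_\beta|}\prod_{i\in I_\beta}z_i\;+\;(M-|\Gamma|)\,\varphi(\mathbf 0)^\ell .
\]
Let $z=(z_1(a_1),\dots,z_d(a_d))$. Form an array $U$ with one row $(u_{\beta,i}(a_i))_{i\in I_\beta}$ for each $\beta\in\Gamma$, padded to length $\ell$ by all-one vectors, and with $M-|\Gamma|$ further rows of zero vectors. Then $G_{p,j}(z)\equiv\Phi(U)\pmod p$, and $V(U)=0$ exactly when all clauses in $\Gamma$ are satisfied. As $p>H$, it follows from \eqref{eq:Z} that this happens exactly when the least non-negative residue of $G_{p,j}(z)$ modulo $p$ lies in $Z$.

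Let $F_j$ be the polynomial with coefficients in $[0,Q)$ that is congruent to $G_{p,j}$ modulo every color $p$. It is multilinear of degree at most $\ell$, so $\|F_j(W\,\cdot)\|_1\le2^dQW^\ell<W^{\ell+1}$ for large $\nu$. In particular its values on $A_1\times\dots\times A_d$ lie in $[0,W^{\ell+1})$. Let $Y$ be the set of integers in this interval whose residue modulo every color lies in $Z$. We have shown that an assignment satisfies $\Psi$ if and only if $F_j(z)\in Y$ for all $j\le s$.

Our list consists of the polynomials
\[
E(z)=\sum_{j=1}^s\big(F_j(z)-y_j\big)^2,\qquad (y_1,\dots,y_s)\in Y^s .
\]
By \eqref{eq:M} and \eqref{eq:W}, their number is at most $W^{(\ell+1)s}\le2^{\theta\nu}$. Since $s\le d$, we have $\|E(W\,\cdot)\|_1\le4dW^{2\ell+2}\le W^{2\ell+3}$ for large $\nu$. Each $z_i(a)$ and each test of membership in $Y$ takes polynomial time, which gives the stated running time.
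\end{proof}

The use of groups is what keeps the loss in the exponent small. One guessed value $y_j$ serves $M$ bundles of every color, while its length grows only like $\log M$.

\section{From Equations to Smooth Periodic Functions}\label{sec:embedding}

It remains to replace the constraint $z_i\in A_i$ by a univariate penalty. The next lemma is a standard construction with Chebyshev polynomials, proved in Appendix~\ref{app:needle}.

\begin{lemma}\label{lem:needle}
Let $S\subset[0,1]$ consist of $N$ rational points at mutual distance at least $1/(2N)$, and let $0<\zeta\le1/2$ be rational. There is a rational polynomial $g$ of degree $O(N\log(N/\zeta))$ such that $g\le\zeta$ on $S$ and
\[
\dist(v,S)^2-\zeta\;\le\; g(v)\;\le\;2\qquad\text{for all } v\in[0,1].
\]
It can be computed in time polynomial in the bit length of $S$ and $\zeta$.
\end{lemma}

\begin{theorem}\label{thm:embedding}
Let $\ell,\Delta,\theta,B$ be as in Theorem~\ref{thm:discrete}, and put $B'=(4\ell+6)B+1$. Fix $d$ and $r$ with $\Lambda r_0\ge2B$. From a $\Delta$-sparse $\ell$-CNF $\Psi$ with a large number $\nu$ of variables, one can compute deterministically an accuracy $\eps$, a rational $c$ with $O(\log(1/\eps))$ bits, and a list of at most $2^{\theta\nu}$ functions in $\A^r_{2\ell}$, such that
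\begin{equation}\label{eq:eps}
\log\frac1\eps\le\frac\nu\Lambda\Big(1+\frac{B'}{r_0}\Big)+o(\nu)
\end{equation}
and the following hold.
\begin{enumerate}
\item If $\Psi$ is satisfiable, then $c_*(f)<c-\eps$ for some $f$ in the list.
\item If $\Psi$ is unsatisfiable, then $c_*(f)>c+\eps$ for every $f$ in the list.
\end{enumerate}
The computation takes time $2^{\theta\nu}T$, and each query about a listed function takes time $T$, where $\log T\le C_2\nu/(\Lambda r_0)+o(\nu)$ for an absolute constant $C_2$.
\end{theorem}

\begin{proof}
Split the variables into blocks of sizes $n_i\le\nu/(\Lambda r_i)+1$. Then $n\le\nu/(\Lambda r_0)+1\le\nu/B$, so Theorem~\ref{thm:discrete} applies. Put
\[
R=W^{2\ell+3},\qquad\tau=\frac1{4\ell R},\qquad\zeta=\frac{\tau^2}{8d}.
\]
Apply Lemma~\ref{lem:needle} to each $S_i=A_i/W$. This gives polynomials $g_i$ of degrees $D_i\le2^{n_i+o(\nu)}$. For each $E$ in the list, define
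\[
f_0(x)=\frac{E(Wv)}{R}+\sum_{i=1}^dg_i(v_i),\qquad v_i=\frac{1+\cos2\pi x_i}{2}.
\]
As $x$ ranges over $[0,1]^d$, so does $v$.

If $E$ has a zero in $A_1\times\dots\times A_d$, then $c_*(f_0)\le d\zeta=\tau^2/8$. Suppose it has none. Then $E\ge1$ on that set, since its values there are non-negative integers. The map $v\mapsto E(Wv)$ is $2\ell R$-Lipschitz on $[0,1]^d$ for the maximum norm. So if $\dist(v_i,S_i)\le\tau$ for all $i$, then $E(Wv)/R\ge1/(2R)\ge\tau^2$. Otherwise $g_i(v_i)\ge\tau^2-\zeta$ for some $i$. Since $E\ge0$ and every $g_i\ge-\zeta$, both cases give $f_0(x)\ge\tau^2-d\zeta=7\tau^2/8$.

We now normalize $f_0$. The $\ell^1$ norm of the Fourier coefficients is submultiplicative and equals one for each $v_i$. It is therefore at most one for $E(Wv)/R$, whose frequencies satisfy $|k|\le2\ell$. The function $g_i(v_i)$ has at most $2D_i+1$ nonzero Fourier coefficients. They lie on the $i$-th axis and have modulus at most two. Hence
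\[
\sum_kw(k)|\widehat{f_0}(k)|\le(2\ell)^{\max_ir_i}+\sum_{i=1}^d2(2D_i+1)D_i^{r_i}\le\Omega
\]
for a computable power of two $\Omega\le2^{\nu/\Lambda+n+o(\nu)}$ that does not depend on $E$. Thus $f=f_0/\Omega$ belongs to $\A^r_{2\ell}$.

Let $c=\tau^2/(2\Omega)$, and let $\eps$ be the largest power of two not exceeding $\tau^2/(4\Omega)$. Assertions 1 and 2 follow from the two bounds on $c_*(f_0)$. Moreover,
\[
\log(1/\eps)\le\log\Omega+(4\ell+6)\log W+O(1)\le\nu/\Lambda+B'n+o(\nu),
\]
which gives \eqref{eq:eps}. The Fourier coefficients of $f$ are rational, and they are computed from $E$ and the $g_i$ in time polynomial in $2^n$ and $\nu$, where the exponent of $2^n$ is absolute. Each query is answered from them within a bound of the same form.
\end{proof}

\section{A Priori and A Posteriori Lower Bounds}\label{sec:main}

We have constructed a chain of three deterministic reductions.
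\begin{enumerate}
\item Lemma~\ref{lem:sparse} replaces a formula by at most $2^{\theta\nu}$ sparse formulas.
\item Theorem~\ref{thm:discrete} replaces each of them by at most $2^{\theta\nu}$ equations of bounded degree on a product of $d$ sets of integers.
\item Theorem~\ref{thm:embedding} turns each equation into an instance of \eqref{eq:problem} for which $\eps^{-\Lambda}$ is about $2^\nu$.
\end{enumerate}
An exponent well below $\Lambda$ would therefore beat exhaustive search for satisfiability.

\begin{theorem}[Main result]\label{thm:main}
Assume SETH. For every $\eta\in(0,1)$ there is an integer $q$ with the following property. For every $d$, every $r$ with $r_0\ge q$, and every class $\F$ with $\A^r_q\preceq\F$,
\[
\gopt(\F)\;\ge\;(1-\eta)\sum_{i=1}^d\frac1{r_i}-\frac q{r_0}.
\]
If also $\F\preceq\B^r$, then $\gopt(\F)\le\sum_i1/r_i$. Assuming NSETH in place of SETH, the same statements hold for $\gcert(\F)$.
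\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, choose $\ell\ge2$ such that the relevant hypothesis excludes time $O(2^{(1-\eta/2)\nu})$ for $\ell$-CNFs. Put $\theta=\eta/10$, take $\Delta$ from Lemma~\ref{lem:sparse}, and take $B,B'$ from Theorem~\ref{thm:embedding}. Choose an integer
\[
q\ge\max\{2\ell,\ 2B,\ 10B'/\eta,\ 10C_2/\eta\}.
\]
None of these choices depends on $d$ or $r$.

Suppose that the lower bound on $\gopt(\F)$ fails. Since exponents are non-negative, $\Lambda r_0>q\ge2B$. Moreover, some algorithm solves \eqref{eq:problem} on $\A^r_q\supseteq\A^r_{2\ell}$ in time $O(\eps^{-(1-\eta)\Lambda})$.

Given an $\ell$-CNF, apply Lemma~\ref{lem:sparse} and then Theorem~\ref{thm:embedding}. Run the algorithm $O(\nu)$ times on each resulting function and take the median answer. With probability at least $2/3$, all medians are accurate within $\eps$. In that event the formula is satisfiable if and only if some median is below its threshold $c$. By \eqref{eq:eps}, the logarithm of the total running time, divided by $\nu$, is at most
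\[
2\theta+\frac{C_2}{\Lambda r_0}+(1-\eta)\Big(1+\frac{B'}{r_0}\Big)+o(1)\;\le\;1-\frac{3\eta}5+o(1).
\]
This contradicts the choice of $\ell$.

If the lower bound on $\gcert(\F)$ fails, we have a verifier with the same time bound. For each function produced by the reductions, guess a certificate for $c_*(f)\ge c$, and accept if the verifier accepts all of them. By Theorem~\ref{thm:embedding}, an accepting computation exists exactly when the formula is unsatisfiable. The same estimate of the running time now contradicts NSETH.
\end{proof}

For scalar $r\ge q$ this is \eqref{eq:headline}. For scalar $r<q$ we have $\A^q_q\subseteq\A^r_q$, so the exponent is at least $(1-\eta)d/q-1$ and still grows linearly with $d$.

We now return to the spaces of \citet{wbr}. For a strictly positive, even, summable sequence $\rho$ on $\Z^d$, let $\F_\rho$ be the unit ball $\{f:\sum_k|\hat f_k|^2/\rho_k\le1\}$ of $H_\rho$. Let $e_i$ denote the $i$-th coordinate vector.

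\begin{corollary}[Kernel spaces]\label{cor:kernels}
Let $\gamma$ denote $\gopt$ under SETH, or $\gcert$ under NSETH. Let $\eta,q$ be as in Theorem~\ref{thm:main}, and let $r_0\ge q$.
\begin{enumerate}
\item If $\rho_{je_i}\gtrsim|j|^{-2r_i}$ for all $i$ and $j\ne0$, then $\gamma(\F_\rho)\ge(1-\eta)\Lambda-q/r_0$, however fast $\rho$ decays away from the axes.
\item If $\rho_k$ is non-increasing in each $|k_i|$, $\rho_{je_i}\asymp|j|^{-2r_i}$ for $j\neq0$, and $\Lambda<2$, then
\[
(1-\eta)\Lambda-\frac q{r_0}\le\gamma(\F_\rho)\le\frac{\Lambda}{1-\Lambda/2}.
\]
\item For the tensor-product kernel $\rho_k=\prod_i\max\{1,|k_i|\}^{-2r}$ with scalar $r$,
\[
\frac{(1-\eta)d-q}{r}\le\gamma(\F_\rho)\le\frac{d}{r-1/2},
\]
although $\eps^{-1/(r-1/2)-o(1)}$ Fourier coefficients determine $c_*(f)$ within $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only finitely many frequencies allowed in $\A^r_q$ lie off the axes. So under the assumption in 1 we have $\rho_k^{-1/2}\lesssim w(k)$ on all allowed frequencies, and $\A^r_q\preceq\F_\rho$. This proves the three lower bounds.

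For $f\in\F_\rho$ and $J\subset\Z^d$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\sum_{k\notin J}|\hat f_k|\le\Big(\sum_{k\notin J}\rho_k\Big)^{1/2}.
\end{equation}
In case 2 we have $\rho_k\lesssim w(k)^{-2}$, and $O(t^\Lambda)$ frequencies satisfy $w(k)\le t$. Summing over dyadic ranges gives $\sum_{w(k)>t}\rho_k\lesssim t^{\Lambda-2}$, so $\F_\rho\preceq\B^{(1-\Lambda/2)r}$. In case 3 the sum of $\rho_k$ over $\max_i|k_i|>t$ is $O(t^{1-2r})$, so $\F_\rho\preceq\B^{r-1/2}$. Theorem~\ref{thm:upper} gives both upper bounds.

Finally, the hyperbolic cross $J=\{k:\prod_i\max\{1,|k_i|\}\le t\}$ has $t^{1+o(1)}$ elements. By dyadic summation, the right side of \eqref{eq:tail} is then $t^{1/2-r+o(1)}$.
\end{proof}

Part 2 covers the regime of fast rates, where $\Lambda$ is small. There, as long as $\Lambda r_0$ is large, the axes determine the exponent for every monotone spectrum with polynomial decay along them. Part 3 says that the accuracy available from $N$ observations of a function of mixed smoothness takes time $N^{(1+o(1))d}$ to attain or to certify, as $d$ and $r$ grow.

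\section{Discussion}\label{sec:discussion}

\paragraph{The restrictions.}
Some complexity assumption is needed. After truncation, a function in $\A^r_q$ is given by $O(\eps^{-1/r_0})$ coefficients, and finding a dyadic point where it is small is a search problem in NP. If $\mathrm P=\mathrm{NP}$, then $\gopt(\A^r_q)=O(1/r_0)$ with a constant independent of $d$.

The leading constant in \eqref{eq:headline} also requires some smoothness. The class with $\|\partial^\alpha f\|_\infty\le1$ for all $\alpha\in\{0,\dots,r\}^d$ lies between $\A^r_q$ and $\B^r$ for the relation $\preceq$. When $r=1$, its elements are additive up to an error $O(\eps)$ on each cube of side $\sqrt\eps$. Each cube then needs only $O(\eps^{-1/2})$ evaluations, so $\gopt\le(d+1)/2$. By Theorem~\ref{thm:main}, this saving of a factor of two disappears as $r$ grows. We do not determine the exact exponent for given $d$ and $r$. The integer $q$ is not explicit, since it depends on the clause width supplied by the hypothesis.

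\paragraph{Related problems.}
For a Lipschitz function, $-\eps\ln\int e^{-f/\eps}$ is within $O(\eps\log(1/\eps))$ of $c_*(f)$. Our lower bound on $\gopt$ therefore also applies to computing this quantity within $\eps$, which is the low-temperature log-partition problem studied by \citet{holzmueller}.

Theorem~\ref{thm:discrete} also bears on algebraic degeneracy testing \citep{cardinal}, which asks whether a polynomial vanishes somewhere on a product of $d$ sets of $N$ numbers. Take blocks of equal size. Under SETH, for each $\eta>0$ there is a degree bound for which this problem has no $O(N^{(1-\eta)d})$ algorithm once $d$ is large. Here the polynomial is part of the input, and all numbers are integers with $O(\log N)$ bits. For a linear polynomial, about $N^{\lceil d/2\rceil}$ steps suffice.

\paragraph{Comparison to earlier reductions.}
The use of Chinese remaindering, followed by enumeration of the admissible integer values, is due to \citet{williams}, who reduced Boolean orthogonal vectors to integer vectors of low dimension. \citet{chen} iterated the construction and reached dimension $2^{O(\log^*N)}$. An overhead that grows with $N$, however slowly, gives no bound for fixed $d$ and $r$.

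Towers of number fields with split primes were used for error-correcting codes by \citet{lenstra} and \citet{guruswami}, and Lemma~\ref{lem:packing} is an arithmetic relative of the reverse multiplication-friendly embeddings of \citet{cascudo}. Such towers also underlie the counterexample to the unit distance conjecture \citep{openai}, after which \citet{saha} used number fields to remove the $2^{O(\log^*N)}$ overhead for problems about pairs of vectors. We cite these last two works from memory and do not rely on them, and we claim no priority for the idea of packing bits in number fields. What is added here is the encoding with one integer per block, at a precision independent of $d$, and the resulting lower bounds for smooth optimization and certification.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $f\in\B^r$, $t=1/\eps$ and $N_i=\lceil t^{1/r_i}\rceil$. Let $p$ be the tensor-product de la Vall\'ee Poussin mean of $f$, whose Fourier multiplier in coordinate $i$ equals one for $|k_i|\le N_i$ and decreases linearly to zero at $|k_i|=2N_i$. This operator has norm at most $3^d$ on continuous functions, and it fixes all trigonometric polynomials with frequencies in $\{w(k)\le t\}$. Hence $\|p\|_\infty\le3^d$ and $\|f-p\|_\infty\le(1+3^d)\eps$. The coefficients of $p$ are obtained from $O(\eps^{-\Lambda})$ queries.

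Divide the $i$-th coordinate into $K_i$ equal intervals, where $K_i$ is the least power of two above $4\pi N_i$. This gives $O(\eps^{-\Lambda})$ cells. Rescale a cell to the unit cube. By Bernstein's inequality, all partial derivatives of $p$ in the rescaled variables are bounded by $3^d$. The Taylor polynomial of degree $L$ at a corner therefore has error at most $3^dd^{L+1}/(L+1)!$ on the cell. This is below $\eps$ for some $L=O(\log(1/\eps))$.

There are $\mathrm{polylog}(1/\eps)$ Taylor coefficients per cell. Each is computed for all cells at once by a fast Fourier transform, and $O(\log(1/\eps))$ bits of precision suffice.

In a fixed dimension, solvability of a system of rational polynomial inequalities can be decided in time polynomial in their number, degree and bit length \citep{renegar}. By bisection, we minimize each Taylor polynomial on its cell within $\eps$ in time $\mathrm{polylog}(1/\eps)$. The least result is within $O(\eps)$ of $c_*(f)$. Dividing $\eps$ by a constant gives a deterministic algorithm with running time $\eps^{-\Lambda}\mathrm{polylog}(1/\eps)$.

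A verifier can ignore the certificate, compute an estimate $\hat c$ with error at most $\eps/2$, and accept exactly when $\hat c\ge c+\eps/2$. \qed

\section{Derivation of Theorem~\ref{thm:tower}}\label{app:tower}

Let $K_0$ be a number field and $S$ a finite set of its prime ideals. Let $h$ and $u$ be the dimensions over $\mathbb F_2$ of the $S$-class group and of the group of $S$-units, each taken modulo squares. The Golod--Shafarevich criterion with prescribed splitting \citep[see][]{schoof,tv,guruswami} states that if
\[
h\ge2+2\sqrt{u+1},
\]
then the maximal unramified pro-$2$ extension of $K_0$ in which all primes of $S$ split completely is infinite.

Let $D$ be a product of eleven distinct primes congruent to $7$ modulo $8$, and let $K_0=\mathbb Q(\sqrt{-D})$. Its discriminant is $-D\equiv1\pmod8$, so $2$ splits. Let $S$ consist of the two primes above $2$. The $S$-unit theorem gives $u=3$. By genus theory the class group has $2$-rank ten, so $h\ge8$, and the criterion applies.

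An infinite pro-$2$ group has open subgroups of every index $2^j$. We thus obtain unramified extensions of $K_0$ of every degree $m=2^{j+1}$ over $\mathbb Q$, in which $2$ splits completely. Their discriminants have absolute value $D^{m/2}$, so we may take $\delta=\sqrt D$. \qed

\section{Proof of Lemma~\ref{lem:needle}}\label{app:needle}

Put $h=1/(4N)$ and $L=4N\lceil\log(2N/\zeta)\rceil$. Let $T_L$ be the Chebyshev polynomial of degree $L$, and define
\[
\lambda=\frac1{T_L(1+h^2)},\qquad\kappa(u)=\lambda\,T_L(1+h^2-u^2).
\]
Since $T_L(1+h^2)\ge\frac12(1+h)^L\ge\frac12\,2^{hL}$, we have $\lambda\le\zeta/N$.

For $h\le|u|\le1$ the argument of $T_L$ lies in $[0,1]$, so $|\kappa(u)|\le\lambda$. For $|u|\le h$ we use that $T_L$ is increasing and convex on $[1,\infty)$, with $T_L(1)=1$. This gives
\[
0\le\kappa(u)\le1-\frac{u^2}{h^2}+\lambda\frac{u^2}{h^2}.
\]
In both cases $-\lambda\le\kappa(u)\le1-u^2+\lambda$, and we have $\kappa(0)=1$.

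Let $g(v)=1-\sum_{s\in S}\kappa(v-s)$, which has degree at most $2L$. Given $v\in[0,1]$, choose a nearest point of $S$. All other points of $S$ are at distance at least $h$ from $v$, so together they contribute at most $(N-1)\lambda$ in absolute value. Therefore
\[
\dist(v,S)^2-N\lambda\le g(v)\le1+N\lambda,
\]
and $g\le(N-1)\lambda$ on $S$. As $N\lambda\le\zeta$, these are the required inequalities. The three-term recurrence for $T_L$ computes $g$ exactly in polynomial time. \qed

\end{document}
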